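\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Constant-Step Signum Allocation Beats the $1/K$ Worst-Case Rate on a Fixed Network Only If It Is Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signum functions have been proposed to accelerate distributed resource allocation without adding memory. We determine how much acceleration they can give in discrete time, in the worst case over smooth convex costs. On a complete network with equal weights, the signum iteration with lower exponent $\alpha\in(0,1)$ and a tuned constant step has residual $\Theta(K^{-2/(1+\alpha)})$ after $K$ iterations. Tuning $\alpha$ as well gives $\Theta(K^{-2})$. The constants depend on the number of agents. On every other fixed connected network, even one that lacks a single link, the residual is $\Omega(1/K)$. This lower bound holds for all time-invariant, continuous, odd, nondecreasing link nonlinearities, which may differ between links and be tuned to the network and to $K$. For bounded degree and large $K$, it matches the linear iteration up to a factor independent of the network size.
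\end{abstract}
\begin{IEEEkeywords}
Distributed allocation, signum dynamics, lower bounds, chattering, graph theory
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{conomic} dispatch and CPU scheduling require a network of agents to divide a fixed resource at minimum total cost. Laplacian-gradient methods do so by moving resource along each link toward the lower marginal cost, which keeps every iterate feasible \cite{xiao,cherukuri}. For smooth convex costs, the linear version has residual $\mc{O}(1/K)$ after $K$ iterations. Doostmohammadian and Aghasi \cite{source} propose to accelerate it by passing each gradient difference through two signum powers. They analyze convergence in continuous time, and their simulations show a trade-off between speed and chattering in discrete time. They give no rate for the signum iteration. This paper asks whether that iteration, or a different link nonlinearity, improves the rate $1/K$.

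Earlier work falls into two groups. The first concerns nonlinear algorithms, including finite-time \cite{chen} and saturated \cite{scl} allocation dynamics and, in centralized optimization, the Powerball method \cite{powerball}. The trade-off of \cite{source} is examined by simulation for distributed regression in \cite{tradeoff}. For a related single-bit method, \cite{lowbit} studies convergence to a neighborhood of the optimizer under strong convexity. The second group concerns lower bounds. Olshevsky and Tsitsiklis \cite{ot} show that memoryless averaging on a path of $n$ agents takes $\Omega(n^2)$ steps. They linearize at the equilibrium, so they need differentiable updates that converge exactly. The signum iteration has neither property. Arjevani and Shamir \cite{as} rule out acceleration for first-order methods with time-invariant coefficients. For gradient descent on general smooth convex functions, predetermined step schedules give the exponent $\log_2(1+\sqrt2)\approx1.27$ and no more \cite{silver,silversharp}. These last results concern updates that are linear in the gradients.

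We show that the answer depends on the topology. (i) On complete networks with equal weights, we find the trade-off between rate and residual for small steps, up to constants. It yields the rate $K^{-2/(1+\alpha)}$, and the rate $K^{-2}$ for a suitable $\alpha$, with no momentum (Theorem~\ref{thm_complete}). (ii) On every other fixed connected network, no time-invariant, continuous, odd, nondecreasing link nonlinearity improves on $1/K$. For bounded degree and large $K$, none improves the dependence on the network either (Theorem~\ref{thm_lower}, the main result). (iii) For the constant-step signum iteration with equal weights, one link that fails at every other step already removes the acceleration (Proposition~\ref{prop_flicker}). To our knowledge, these are the first matching upper and lower rate bounds for this class of nonlinear iterations.

\section{Problem Formulation and Preliminaries}
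\textbf{Notation:} $\mc{G}$ is a connected undirected graph on $n\ge2$ agents, with neighbor sets $\mc{N}_i$ and maximum degree $\Delta$. It is fixed except in Proposition~\ref{prop_flicker}. Its unweighted Laplacian is $\mc{L}$, with pseudo-inverse $\mc{L}^\dagger$. We write $\|\cdot\|$ for the Euclidean norm, $\|\mb{y}\|_\dagger^2=\mb{y}^\top\mc{L}^\dagger\mb{y}$, and
\begin{align*}
\mc{Y}=\{\mb{y}:\mb{1}_n^\top\mb{y}=0,\ \|\mb{y}\|_\infty\le1\},\qquad
\Gamma=\max_{\mb{y}\in\mc{Y}}\|\mb{y}\|_\dagger^2 .
\end{align*}
Also, $\mb{e}_i$ is the $i$th unit vector, $[u]_a^b$ is the projection of $u$ onto $[a,b]$, $u_+=\max\{u,0\}$, and $\sgn^\alpha(u)=\sgn(u)|u|^\alpha$.

\textbf{Problem:} The agents solve
\begin{align}\label{eq_problem}
\min_{\mb{x}}~F(\mb{x})=\sum_{i=1}^nf_i(x_i),\quad\text{s.t.}~\mb{1}_n^\top\mb{x}=b .
\end{align}
An \textit{instance} consists of convex costs $f_i$ with $1$-Lipschitz derivatives, a demand $b$, and a feasible $\mb{x}(0)$ with $\|\mb{x}(0)-\mb{x}^*\|_\infty\le1$ for some optimizer $\mb{x}^*$. By the KKT conditions, the values $f_i'(x_i^*)$ are all equal. The residual is $\overline F(\mb{x})=F(\mb{x})-F(\mb{x}^*)$.

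A \textit{link law} $\phi$ assigns to each link a continuous, odd, nondecreasing function $\phi_{ij}=\phi_{ji}$. With $\mb{g}(k)=\nabla F(\mb{x}(k))$, it defines the iteration
\begin{align}\label{eq_iter}
x_i(k+1)&=x_i(k)-J_i(\mb{g}(k)),\\
J_i(\mb{g})&=\sum_{j\in\mc{N}_i}\phi_{ij}(g_i-g_j).\nonumber
\end{align}
Since $\sum_iJ_i=0$, all iterates are feasible. The \textit{signum law} of \cite{source} is
\begin{align}\label{eq_signum}
\phi_{ij}(u)=\eta W_{ij}\bigl(\sgn^\alpha(u)+\sgn^\beta(u)\bigr),
\end{align}
with step $\eta>0$, weights $W_{ij}=W_{ji}\ge0$, and $0<\alpha<1<\beta$. Weighted linear laws, saturations, and continuous dead zones are also link laws. For $K\ge1$, define
\begin{align*}
\mc{R}_K(\phi)=\sup_{\text{instances}}\overline F(\mb{x}(K)),\qquad
\mc{R}_K^*(\mc{G})=\inf_\phi\mc{R}_K(\phi).
\end{align*}
Thus the law may depend on $\mc{G}$ and $K$, but not on the costs.

\begin{rem}\label{rem_strict}
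For Lipschitz constant $L$ and initial distance $R$, replace $\phi_{ij}(u)$ by $R\phi_{ij}(u/(LR))$ and multiply residuals by $LR^2$. Requiring strictly convex costs, as in \cite{source}, does not change $\mc{R}_K$. Indeed, the costs $(1-\epsilon)f_i(x)+\epsilon(x-x_i^*)^2/2$ form an instance with the same $\mb{x}^*$, and the first $K$ iterates are continuous in $\epsilon\in[0,1]$.
\end{rem}

Let $\psi_i=\sum_{j\in\mc{N}_i}\phi_{ij}$. The next lemma uses Huber functions, the usual worst cases of gradient descent \cite{drori}.

\begin{lem}\label{lem_huber}
For every link law and every agent $i$:

(a) if $0<t\le1$ and $\psi_i(t)\ge2t$, then $\mc{R}_K(\phi)\ge t^2/2$;

(b) if $0<\gamma\le\frac12$ and $\psi_i(\gamma)\le\frac1{2K}$, then $\mc{R}_K(\phi)\ge\gamma/4$.
\end{lem}
\begin{proof}
Let $f_i(0)=0$, and let $f_j=0$ for $j\ne i$. For (a), take $f_i'(x)=[x]_{-t}^t$ and $\mb{x}(0)=t\mb{e}_i$. An optimizer is $t\mb{e}_j$ for any $j\neq i$. The state $x_i$ alternates between $t$ and $t-\psi_i(t)\le-t$, so $f_i\ge t^2/2$ at all times. For (b), take $f_i'(x)=[x]_{-\gamma}^\gamma$ and $\mb{x}(0)=\mb{e}_i$. Then $x_i(k)=1-k\psi_i(\gamma)\ge\frac12$ for $k\le K$, and $f_i(\frac12)=(\gamma-\gamma^2)/2\ge\gamma/4$.
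\end{proof}

The linear benchmark is standard.

\begin{lem}\label{lem_linear}
The law $\phi_{ij}(u)=u/(2\Delta)$ has $\mc{R}_K(\phi)\le\Delta\Gamma/K$.
\end{lem}
\begin{proof}
On the feasible hyperplane with norm $\|\cdot\|_\dagger$, the gradient of $F$ is $\mc{L}\nabla F$. It is $\Lambda$-Lipschitz for $\Lambda=2\Delta\ge\lambda_{\max}(\mc{L})$. So \eqref{eq_iter} is gradient descent with step $1/\Lambda$, whose residual is at most $\Lambda\|\mb{x}(0)-\mb{x}^*\|_\dagger^2/(2K)$ \cite[Theorem~3.1]{fista}.
\end{proof}

\section{Acceleration over Complete Networks}
In this section $\mc{G}$ is complete. The three lemmas concern the signum law with $W_{ij}=1/n$. Translating the states and subtracting a common linear term and constants from the costs, we assume $\mb{x}^*=\mb{0}$ and $f_i(0)=f_i'(0)=0$. Then $\sum_ix_i=0$, and $g_i$ lies between $0$ and $x_i$. Set
\begin{align*}
A=2+2\beta3^\beta,\quad \bar\eta=\frac{n^{\alpha-1}}{3A},\quad \delta=(3A\eta)^{1/(1-\alpha)} .
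\end{align*}
We assume $\eta\le\bar\eta$, which means $n\delta\le1$. To cover diminishing steps as well, the lemmas allow any step $\eta_k\in[\eta/2,\eta]$ at time $k$. Of the feasible initial state they require only $\osc\mb{x}(0)\le2$, where $\osc\mb{x}=\max_ix_i-\min_ix_i$.

Completeness is used through one fact: all agents evaluate the same increasing function. Namely, $x_i(k+1)=x_i(k)-H(g_i)$, where
\begin{align*}
H(t)=\frac{\eta_k}{n}\sum_{j=1}^n\bigl(\sgn^\alpha(t-g_j)+\sgn^\beta(t-g_j)\bigr).
\end{align*}
On $[-3,3]$, the functions $\sgn^\alpha$ and $\sgn^\beta$ are $\alpha$-H\"older with constants $2$ and $2\beta3^\beta$. Hence, if $\osc\mb{x}(k)\le2$,
\begin{align}\label{eq_holder}
|H(t)-H(t')|\le A\eta|t-t'|^\alpha
\end{align}
for all $t,t'\in[-1,1]\cup\{g_1,\dots,g_n\}$.

\begin{lem}\label{lem_range}
For all $k$, $\osc\mb{x}(k)\le2$. In particular, $|x_i(k)|\le2$ and $\|\mb{x}(k)\|^2\le n$.
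\end{lem}
\begin{proof}
Assume the claim at time $k$, and let $a_i=H(g_i)-H(0)$. Then $a_ix_i\ge0$, and \eqref{eq_holder} gives $|a_i|\le\delta^{1-\alpha}|x_i|^\alpha\le\max\{\delta,|x_i|\}$. So $x_i-a_i$ lies in $[-\delta,x_i]$ if $x_i\ge0$, and in $[x_i,\delta]$ otherwise. The common shift $H(0)$ does not affect $\osc$, so
\begin{align*}
\osc\mb{x}(k+1)\le\max\{\delta,\max_ix_i\}+\max\{\delta,-\min_ix_i\}.
\end{align*}
If $\max_ix_i$ and $-\min_ix_i$ are both at least $\delta$, this equals $\osc\mb{x}(k)$. If one is below $\delta$, the other is at most $(n-1)\delta$, and the bound is at most $n\delta\le1$. The last two claims hold for every zero-sum vector with $\osc\le2$.
\end{proof}

Because of chattering, $F$ need not decrease. We instead track the distance to sets of nearly optimal allocations. For $\gamma>0$, let
\begin{align*}
B_i(\gamma)=\{z:|f_i'(z)|\le\gamma\}.
\end{align*}
This is a closed interval, possibly unbounded, with $0$ in its interior. Let $\rho_\gamma(k)$ be the Euclidean distance from $\mb{x}(k)$ to the convex set $\{\mb{z}\in\prod_iB_i(\gamma):\mb{1}_n^\top\mb{z}=0\}$. Define
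\begin{align*}
C_0=24An^3,\qquad \gamma_K=\Bigl(\frac{8n^{5/2}}{\eta K}\Bigr)^{1/\alpha}.
\end{align*}

\begin{lem}\label{lem_dist}
If $\gamma_K\le\gamma\le1$, then
\begin{align*}
\rho_\gamma(K)\le C_0\,\delta^{1-\alpha}\gamma^{-\alpha}\max\{\gamma,\delta\}^{2\alpha}.
\end{align*}
\end{lem}
\begin{proof}
Fix $k$. Let $\mb{z}$ be the projection of $\mb{x}=\mb{x}(k)$ onto the above set, and put $\mb{w}=\mb{x}-\mb{z}$ and $\rho=\|\mb{w}\|$. Let $l_i<0<u_i$ be the endpoints of $B_i(\gamma)$. For some multiplier $\nu$ we have $z_i=[x_i-\nu]_{l_i}^{u_i}$, so
\begin{align}\label{eq_proj}
z_i<u_i\Rightarrow w_i\le\nu,\qquad z_i>l_i\Rightarrow w_i\ge\nu .
\end{align}
By the symmetry $\mb{x}\mapsto-\mb{x}$, it suffices to estimate one step when $\nu\le0$. Put $a_i=H(g_i)-H(\gamma)$.

If $w_i>0$, then $z_i=u_i$ by \eqref{eq_proj}, so $g_i\ge\gamma$. If $w_i<0$, then $g_i\le f_i'(z_i)\le\gamma$. Thus $a_iw_i\ge0$ for all $i$. Since $\sum_iw_i=\sum_iH(g_i)=0$,
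\begin{align}\label{eq_step}
\rho_\gamma(k+1)^2&\le\sum_i\bigl(w_i-H(g_i)\bigr)^2\le\sum_i(w_i-a_i)^2\nonumber\\
&=\rho^2-\sum_i|a_iw_i|+\sum_i|a_i|\bigl(|a_i|-|w_i|\bigr).
\end{align}

For the first sum, note that some $j$ has both $z_j\le0$ and $w_j=\min_iw_i$. Indeed, if $\min_iw_i<\nu$, a minimizing $j$ has $z_j=l_j$. Otherwise, any $j$ with $z_j\le0$ has $w_j\le\nu\le\min_iw_i$. As $\mb{w}$ has zero sum, $w_j\le-\rho/n$. Hence $x_j\le0$ and $g_j\le0$. Keeping only the $j$th summand of $H(\gamma)-H(g_j)$ gives $|a_j|\ge\eta\gamma^\alpha/(2n)$. So the first sum is at least $v\rho$, where $v=\eta\gamma^\alpha/(2n^2)$.

In the second sum, only terms with $|a_i|>|w_i|$ are positive. For these, \eqref{eq_holder} and $|g_i-\gamma|\le2\gamma+|w_i|$ give
\begin{align*}
|a_i|\le A\eta(2\gamma+|a_i|)^\alpha\le\delta^{1-\alpha}\max\{\gamma,|a_i|\}^\alpha .
\end{align*}
Therefore $|a_i|\le h:=\delta^{1-\alpha}\max\{\gamma,\delta\}^\alpha$, and \eqref{eq_step} yields
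\begin{align*}
\rho_\gamma(k+1)^2\le\rho^2-v\rho+nh^2 .
\end{align*}

Let $r=2nh^2/v$, and note that $r\ge\sqrt n\,h$. If $\rho\ge r$, the right side is at most $\rho^2-v\rho/2$, so $\rho_\gamma(k+1)\le\rho-v/4$. If $\rho<r$, then $\rho_\gamma(k+1)\le2r$. Since $\rho_\gamma(0)\le\sqrt n$, induction gives
\begin{align*}
\rho_\gamma(K)\le\max\{2r,\sqrt n-Kv/4\}.
\end{align*}
The second entry is nonpositive for $\gamma\ge\gamma_K$, and $2r$ is the stated bound.
\end{proof}

\begin{lem}\label{lem_gap}
$\overline F(\mb{x}(K))\le nC_0^2\bigl(\min\{1,\gamma_K\}+\delta^2/(1-\alpha)\bigr)$.
\end{lem}
\begin{proof}
Lemma~\ref{lem_range} gives $\overline F\le n/2$, so assume $\gamma_K\le1$. Integrating $|f_i'|$ between $0$ and $x_i=x_i(K)$ by level sets,
\begin{align*}
f_i(x_i)=\int_0^\infty\dist\bigl(x_i,B_i(\gamma)\bigr)\,d\gamma .
\end{align*}
For $\gamma<\gamma_K$, the integrand is at most $2$. For $\gamma_K\le\gamma\le\delta$, it is at most $C_0\delta(\delta/\gamma)^\alpha$ by Lemma~\ref{lem_dist}. At $\bar\gamma=\max\{\gamma_K,\delta\}$, the same lemma bounds it by $C_0\bar\gamma$. Since $f_i'$ is $1$-Lipschitz, it is at most $(C_0\bar\gamma-(\gamma-\bar\gamma))_+$ for $\gamma\ge\bar\gamma$. Thus
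\begin{align*}
f_i(x_i)\le2\gamma_K+\frac{C_0\delta^2}{1-\alpha}+\frac{C_0^2\bar\gamma^2}{2}.
\end{align*}
Use $\bar\gamma^2\le\gamma_K+\delta^2$ and sum over $i$.
\end{proof}

\begin{theorem}\label{thm_complete}
Let $\mc{G}$ be complete and $\theta=(1-\alpha)/(1+\alpha)$. The implied constants depend only on $n,\alpha,\beta$ in (a) and (b), and only on $n,\beta$ in (c).

(a) For $W_{ij}=1/n$, all $\eta\in(0,\bar\eta]$, and all $K\ge1$, the signum law satisfies
\begin{align}\label{eq_tradeoff}
\mc{R}_K(\phi)=\Theta\Bigl(\min\{1,(\eta K)^{-1/\alpha}\}+\eta^{2/(1-\alpha)}\Bigr).
\end{align}

(b) With these weights, the constant step $\eta=8n^{5/2}K^{-\theta}$ gives $\mc{R}_K(\phi)=\mc{O}(K^{-2/(1+\alpha)})$ as $K\to\infty$. So do the diminishing steps $\eta_k=\bar\eta(k+1)^{-\theta}$, which do not use $K$. Every constant step, with any weights, has $\mc{R}_K(\phi)\ge\frac18(2K)^{-2/(1+\alpha)}$.

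(c) The constant step of (b) with $\alpha=1/\ln K$ gives $\mc{R}_K(\phi)=\mc{O}(K^{-2})$ as $K\to\infty$. Every link law has $\mc{R}_K(\phi)\ge1/(32K^2)$. Hence $\mc{R}_K^*(\mc{G})=\Theta(K^{-2})$.
\end{theorem}
\begin{proof}
The upper bound in (a) is Lemma~\ref{lem_gap}. For the lower bound, note that $\eta u^\alpha/2\le\psi_i(u)\le2\eta u^\alpha$ on $[0,1]$. Apply Lemma~\ref{lem_huber} with $t=(\eta/4)^{1/(1-\alpha)}$ and $\gamma=\min\{\frac12,(4\eta K)^{-1/\alpha}\}$.

For the constant step in (b),
\begin{align*}
\gamma_K=K^{-2/(1+\alpha)},\qquad\delta^2=(24An^{5/2})^{2/(1-\alpha)}\gamma_K .
\end{align*}
So $n\delta\le1$ for large $K$, and Lemma~\ref{lem_gap} applies. All constants are uniform in $\alpha\le\frac12$. For $\alpha=1/\ln K$ we have $\gamma_K\le e^2K^{-2}$, which gives the upper bound in (c).

For the diminishing steps, Lemma~\ref{lem_range}, applied one step at a time, gives $\osc\mb{x}(k)\le2$ for all $k$. Let $k_0=\lfloor K/2\rfloor$. The steps at times $k_0,\dots,K-1$ lie in $[\eta_{k_0}/2,\eta_{k_0}]$, and $\eta_{k_0}=\Theta(K^{-\theta})$. Apply Lemma~\ref{lem_gap} to these $K-k_0\ge K/2$ iterations.

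For the lower bound in (b), put $t=\frac12(2K)^{-1/(1+\alpha)}$ and $\gamma=2t^2\le t$. If $\psi_1(t)\ge2t$, Lemma~\ref{lem_huber}(a) gives $\mc{R}_K\ge t^2/2$. Otherwise, since $\psi_1(u)/u^\alpha$ is nondecreasing for $u>0$,
\begin{align*}
\psi_1(\gamma)\le(2t)^\alpha\psi_1(t)<(2t)^{1+\alpha}=\frac1{2K},
\end{align*}
and Lemma~\ref{lem_huber}(b) gives the same bound. With $\alpha=0$, this argument applies to every link law and completes (c).
\end{proof}

\section{The Lower Bound over All Other Networks}
Suppose two agents with nearly linear costs can exchange resource only through an agent with a quadratic cost. The gradient of this relay chatters with some amplitude $a$. A small gradient difference $\gamma$ then drives an average flow of about $\frac12(\phi_{ij}(a+\gamma)-\phi_{ij}(a-\gamma))$, which does not involve the steep part of $\phi_{ij}$ at zero. This is the smoothing effect of dither \cite{dither}.

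A general law, however, may be steep at many amplitudes, and these may differ between links. We therefore select the chattering pattern by a max-min problem. Period-two orbits of gradient descent are described as critical points of a two-point functional by Litman \cite{litman}; see \cite{regis} for its min-max structure. We use a functional of that kind with a drift term added. The new step is to use \textit{global} maximality in the amplitudes to bound the flow through the network.

First we choose the agents with nearly linear costs.

\begin{lem}\label{lem_indep}
If $\mc{G}$ is not complete, there are an independent set $I$ and a vector $\mb{y}\in\mc{Y}$ supported on $I$ with $\|\mb{y}\|_\dagger^2\ge\Gamma/(9\Delta^2)$.
\end{lem}
\begin{proof}
Extend two nonadjacent agents to a maximal independent set $I$. Let $\Gamma_I$ be the maximum of $\|\mb{y}\|_\dagger^2$ over $\mb{y}\in\mc{Y}$ supported on $I$. Take $\mb{u}$ supported on $I$ with $\lfloor|I|/2\rfloor$ entries $1$, equally many entries $-1$, and the rest zero. Independence gives $\mb{u}^\top\mc{L}\mb{u}\le\Delta\|\mb{u}\|^2$. By Cauchy--Schwarz,
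\begin{align*}
\Gamma_I\ge\frac{\|\mb{u}\|^4}{\mb{u}^\top\mc{L}\mb{u}}\ge\frac{|I|}{2\Delta}.
\end{align*}

Let $\mb{y}^\circ\in\mc{Y}$ attain $\Gamma$. Each $i\notin I$ has a neighbor $\pi(i)\in I$. Moving each $y_i^\circ$ with $i\notin I$ to $\pi(i)$ gives a vector $\mb{y}'\in(\Delta+1)\mc{Y}$ supported on $I$. At most $\Delta|I|$ links are used, each once. So for every $\mb{z}$,
\begin{align*}
(\mb{y}^\circ-\mb{y}')^\top\mb{z}=\sum_{i\notin I}y_i^\circ(z_i-z_{\pi(i)})\le\sqrt{\Delta|I|\,\mb{z}^\top\mc{L}\mb{z}} .
\end{align*}
Taking $\mb{z}=\mc{L}^\dagger(\mb{y}^\circ-\mb{y}')$ gives $\|\mb{y}^\circ-\mb{y}'\|_\dagger^2\le\Delta|I|\le2\Delta^2\Gamma_I$. Since $\Delta\ge2$, we get $\sqrt\Gamma\le(\Delta+1+\sqrt2\Delta)\sqrt{\Gamma_I}\le3\Delta\sqrt{\Gamma_I}$.
\end{proof}

The next lemma constructs two gradient vectors $\mb{p},\mb{q}$ between which the iteration will alternate.

\begin{lem}\label{lem_cycle}
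Suppose $\psi_i(\frac18)<\frac14$ for all $i$. Let $I$ be an independent set with complement $S$. Let $\mb{s}$ be a zero-sum vector supported on $I$ with $\|\mc{L}^\dagger\mb{s}\|_\infty\le\frac12$. Then there are $\mb{m},\mb{d}\in\mc{B}:=[-\frac1{32},\frac1{32}]^n$, with $\mb{d}$ supported on $S$, such that $\mb{p}=\mb{m}+\mb{d}$ and $\mb{q}=\mb{m}-\mb{d}$ satisfy:

(a) $J_i(\mb{p})=-J_i(\mb{q})=8d_i$ for $i\in S$;

(b) $|J_i(\mb{p})|\le\frac14$ and $|J_i(\mb{p})+J_i(\mb{q})|\le2|s_i|$ for $i\in I$;

(c) $\mb{s}^\top\mb{m}\ge\|\mb{s}\|_\dagger^2/32$.
\end{lem}
\begin{proof}
Truncate the law to $\bar\phi_{ij}(u)=\phi_{ij}([u]_{-1/8}^{1/8})$. Put $\Phi_{ij}(u)=\int_0^u\bar\phi_{ij}$ and
\begin{align*}
E(\mb{g})=\sum_{\text{links }\{i,j\}}\Phi_{ij}(g_i-g_j).
\end{align*}
The function $E$ is even, convex, and continuously differentiable, with $|\partial_iE|<\frac14$. For $\tau\in[0,1]$ and $\mb{d}\in\mathbb{R}^S$, extended by zero on $I$, define
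\begin{align*}
P_\tau(\mb{d},\mb{m})&=\tfrac12E(\mb{m}+\mb{d})+\tfrac12E(\mb{m}-\mb{d})-\tau\mb{s}^\top\mb{m},\\
Q_\tau(\mb{d})&=\min_{\mb{m}\in\mc{B}}P_\tau(\mb{d},\mb{m}),\\
V(\tau)&=\max_{\mb{d}\in\mathbb{R}^S}\bigl(Q_\tau(\mb{d})-4\|\mb{d}\|^2\bigr).
\end{align*}
Since $P_\tau$ is jointly convex, $Q_\tau$ is convex. It grows at most linearly, so the maximum exists. Since $\mc{B}$ is bounded, $V$ is Lipschitz. Evenness and convexity give $Q_0(\mb{d})=E(\mb{d})$, so
\begin{align}\label{eq_global}
E(\mb{d})\le V(0)+4\|\mb{d}\|^2\quad\text{for all }\mb{d}\in\mathbb{R}^S .
\end{align}

\textit{Step 1: the decrease of $V$.} Let $\mb{z}=\mc{L}^\dagger\mb{s}/16\in\mc{B}$, and let $r_i=\max_{j\in\mc{N}_i}|z_i-z_j|$. Let $\mb{v}\in\mathbb{R}^S$ have independent entries $v_i=\pm r_i$ with equally likely signs. Then $\mathbb{E}\|\mb{v}\|^2\le2\mb{z}^\top\mc{L}\mb{z}$.

Fix any $\mb{d}\in\mathbb{R}^S$ and a link $\{i,j\}$. As $I$ is independent, we may assume $i\in S$. Write $d_{ij}=d_i-d_j$ and $z_{ij}=z_i-z_j$. Jensen's inequality in $v_j$, followed by convexity and $r_i\ge|z_{ij}|$, gives
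\begin{align*}
&\mathbb{E}\,\Phi_{ij}(d_{ij}+v_i-v_j)\\
&\qquad\ge\tfrac12\Phi_{ij}(d_{ij}+r_i)+\tfrac12\Phi_{ij}(d_{ij}-r_i)\\
&\qquad\ge\tfrac12\Phi_{ij}(d_{ij}+z_{ij})+\tfrac12\Phi_{ij}(d_{ij}-z_{ij}).
\end{align*}
Sum over the links and apply \eqref{eq_global} to $\mb{d}+\mb{v}$:
\begin{align*}
P_0(\mb{d},\mb{z})\le\mathbb{E}\,E(\mb{d}+\mb{v})\le V(0)+4\|\mb{d}\|^2+8\mb{z}^\top\mc{L}\mb{z}.
\end{align*}
Now $Q_1(\mb{d})\le P_0(\mb{d},\mb{z})-\mb{s}^\top\mb{z}$, and $\mb{d}$ was arbitrary. Hence
\begin{align}\label{eq_drop}
V(0)-V(1)\ge\mb{s}^\top\mb{z}-8\mb{z}^\top\mc{L}\mb{z}=\|\mb{s}\|_\dagger^2/32 .
\end{align}

\textit{Step 2: the choice of $\mb{d}$ and $\mb{m}$.} By \eqref{eq_drop}, the Lipschitz function $V$ is differentiable at some $\tau\in(0,1)$ with $-V'(\tau)\ge\|\mb{s}\|_\dagger^2/32$. Let $\mb{d}$ attain $V(\tau)$. Take $\tau_\ell\downarrow\tau$, and let $\mb{m}_\ell$ minimize $P_{\tau_\ell}(\mb{d},\cdot)$ on $\mc{B}$. Then
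\begin{align*}
V(\tau_\ell)&\ge P_\tau(\mb{d},\mb{m}_\ell)-4\|\mb{d}\|^2-(\tau_\ell-\tau)\mb{s}^\top\mb{m}_\ell\\
&\ge V(\tau)-(\tau_\ell-\tau)\mb{s}^\top\mb{m}_\ell .
\end{align*}
Let $\mb{m}$ be a limit point of $(\mb{m}_\ell)$. It minimizes $P_\tau(\mb{d},\cdot)$ on $\mc{B}$, and $\mb{s}^\top\mb{m}\ge-V'(\tau)$. This proves (c).

\textit{Step 3: the optimality conditions.} With $m_{ij}=m_i-m_j$, put
\begin{align*}
\sigma_i&=\tfrac12\bigl(\partial_iE(\mb{p})+\partial_iE(\mb{q})\bigr)\\
&=\tfrac12\sum_{j\in\mc{N}_i}\bigl(\bar\phi_{ij}(d_{ij}+m_{ij})-\bar\phi_{ij}(d_{ij}-m_{ij})\bigr).
\end{align*}
If $|m_i|<\frac1{32}$, optimality of $\mb{m}$ gives $\sigma_i=\tau s_i$. If $m_i=\frac1{32}$, it gives $\sigma_i\le\tau s_i$, while $\sigma_i\ge0$ because all $m_{ij}\ge0$. The case $m_i=-\frac1{32}$ is symmetric. Thus $|\sigma_i|\le|s_i|$ for every $i$, and $\sigma_i=0$ on $S$.

The convex function $Q_\tau$ lies below the differentiable function $P_\tau(\cdot,\mb{m})$ and touches it at $\mb{d}$. It is therefore differentiable at $\mb{d}$, with the same gradient. Optimality of $\mb{d}$ gives $\frac12(\partial_iE(\mb{p})-\partial_iE(\mb{q}))=8d_i$ for $i\in S$. Together with $\sigma_i=0$, this yields $\partial_iE(\mb{p})=-\partial_iE(\mb{q})=8d_i$. In particular, $|d_i|<\frac1{32}$.

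All entries of $\mb{p}$ and $\mb{q}$ thus lie in $[-\frac1{16},\frac1{16}]$. So the truncation is inactive, and $\partial_iE=J_i$ at both points. This proves (a) and (b).
\end{proof}

\begin{theorem}\label{thm_lower}
Let $\mc{G}$ be connected and not complete. For every $K\ge1$,
\begin{align*}
\frac{1}{4608\,\Delta^2}\min\Bigl\{1,\frac\Gamma K\Bigr\}\le\mc{R}_K^*(\mc{G})\le\frac{\Delta\Gamma}{K}.
\end{align*}
In particular, for $K\ge\Gamma$, no link law improves the worst-case residual of the linear law of Lemma~\ref{lem_linear} by more than the factor $4608\Delta^3$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem_linear}. Fix a link law. If $\psi_i(\frac18)\ge\frac14$ for some $i$, Lemma~\ref{lem_huber}(a) gives $\mc{R}_K\ge\frac1{128}$, which suffices.

Otherwise, take $I$ and $\mb{y}$ from Lemma~\ref{lem_indep}. Put $K'=\max\{K,\Gamma\}$ and $\mb{s}=\mb{y}/(4K')$. Since $\mb{e}_i-\mb{1}_n/n\in\mc{Y}$, Cauchy--Schwarz gives
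\begin{align*}
|(\mc{L}^\dagger\mb{y})_i|=|(\mb{e}_i-\mb{1}_n/n)^\top\mc{L}^\dagger\mb{y}|\le\Gamma .
\end{align*}
So Lemma~\ref{lem_cycle} applies. Let $b=0$, $\mb{x}(0)=\mb{0}$, and
\begin{align*}
f_i(x)=\begin{cases}
p_ix+x^2/8,& i\in S,\\
p_ix+\frac12(|x|-\frac34)_+^2,& i\in I.
\end{cases}
\end{align*}
Recall that $p_i=q_i=m_i$ on $I$.

We check that this is an instance. The costs are convex and coercive, with $1$-Lipschitz derivatives. Let $\mb{x}^*$ be an optimizer, with common marginal cost $\lambda$. Some entry of $\mb{x}^*$ is nonnegative and some entry is nonpositive. As $f_i'(0)=p_i$, it follows that $|\lambda|\le\frac1{16}$. Since $f_i'(\pm1)=p_i\pm\frac14$, we have $f_i'(-1)<\lambda<f_i'(1)$, and hence $|x_i^*|<1$ for all $i$.

We claim that, for $k\le K$, $\mb{g}(k)=\mb{p}$ when $k$ is even and $\mb{g}(k)=\mb{q}$ when $k$ is odd. Assume this at all earlier times. For $i\in S$, Lemma~\ref{lem_cycle}(a) gives $x_i(k)=0$ for even $k$ and $x_i(k)=-8d_i$ for odd $k$. The corresponding derivatives are $p_i$ and $p_i-2d_i=q_i$. For $i\in I$, Lemma~\ref{lem_cycle}(b) gives
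\begin{align*}
|x_i(k)|\le K|s_i|+\tfrac14\le\tfrac12,
\end{align*}
so $g_i(k)=m_i$. This proves the claim.

Finally, $\mb{x}(k)-\mb{y}/4$ is feasible. It differs from $\mb{x}(k)$ only on $I$, where both vectors lie in the linear part of the costs. By Lemma~\ref{lem_cycle}(c) and Lemma~\ref{lem_indep}, for all $k\le K$,
\begin{align*}
\overline F(\mb{x}(k))&\ge F(\mb{x}(k))-F(\mb{x}(k)-\mb{y}/4)=K'\mb{s}^\top\mb{m}\\
&\ge\frac{\|\mb{y}\|_\dagger^2}{512K'}\ge\frac{\Gamma}{4608\,\Delta^2K'} .\qedhere
\end{align*}
\end{proof}

\begin{rem}
The lower bound holds for all $k\le K$ on the same instance, so returning the best iterate does not help. Momentum, used for allocation in \cite{ghadimi}, does help. Nesterov's method in the norm of Lemma~\ref{lem_linear} uses only neighbor communication, stays feasible, and has residual at most $4\Delta\Gamma/(K+1)^2$ \cite[Theorem~4.4]{fista}. On every fixed non-complete network, it therefore has a better worst-case exponent than every link law. This does not conflict with the simulations in \cite{source}, which use particular strongly convex costs. Our hard instance depends on the law and on $K$.
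\end{rem}

\section{Examples}
On a path, $\|\mb{y}\|_\dagger^2=\sum_{j<n}(y_1+\dots+y_j)^2$ for $\mb{y}\in\mc{Y}$, so $\Gamma=\Theta(n^3)$. For $n\ge3$ and $K\ge\Gamma$, Theorem~\ref{thm_lower} gives $\mc{R}_K^*=\Theta(n^3/K)$ with absolute constants. At the other extreme, fix $n\geq3$. The complete network has $\mc{R}_K^*=\Theta(K^{-2})$, and deleting any one link changes this to $\Theta(K^{-1})$.

Fixed networks are special cases of the uniformly connected networks of \cite{source}. The last example shows that, for the signum law, a link need not be lost permanently.

\begin{prop}\label{prop_flicker}
Let $n\ge3$. Run the signum law with constant step $\eta>0$ and weights $1/n$ on the complete network, with link $\{1,2\}$ absent at odd times. There is $c=c(n,\alpha)>0$ such that some instance has $\overline F(\mb{x}(k))\ge c\min\{1,\eta^{1/(1-\alpha)}\}$ for all $k$. Moreover, $\mc{R}_K\ge c/K$ for all $\eta$ and $K$.
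\end{prop}
\begin{proof}
Let $\varphi=\frac\eta n(\sgn^\alpha+\sgn^\beta)$ and
\begin{align*}
t=\min\{\tfrac12,(\eta/6)^{1/(1-\alpha)}\},\qquad\gamma=(9n)^{-1/\alpha}t .
\end{align*}
Define $q>p>\gamma$ by
\begin{align*}
\varphi(p-\gamma)=2(n-2)\varphi(\gamma),\quad\varphi(q)=\varphi(p)+2\varphi(\gamma).
\end{align*}
For $\lambda\ge1$ and $u>0$, we have $\varphi(\lambda u)\ge\lambda^\alpha\varphi(u)$. Hence $p\le(3n)^{1/\alpha}\gamma$ and $q\le3^{1/\alpha}p\le t$. It follows that $(n-2)\varphi(q)\ge\eta q^\alpha/3\ge2q\ge p+q$.

Take $f_1'(x)=[x]_{-\gamma}^\gamma$, $f_2'(x)=[x]_{-q}^p$, and $f_j=0$ for $j\ge3$. Start from $\frac12\mb{e}_1+p\mb{e}_2$. An optimizer is $(\frac12+p)\mb{e}_3$. The first step raises $x_1$ by $(n-2)\varphi(\gamma)$ and lowers $x_2$ by $(n-2)\varphi(q)$, so that $g_1=\gamma$ and $g_2=-q$. The second step, without link $\{1,2\}$, undoes both moves. The other agents return by symmetry and feasibility. The orbit has period two and $x_1\ge\frac12$, so its residual is always at least $\gamma/4$.

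A missing link only slows the instance of Lemma~\ref{lem_huber}(b). So, as in Theorem~\ref{thm_complete}(a), $\mc{R}_K\ge\frac14\min\{\frac12,(4\eta K)^{-1/\alpha}\}$. The geometric mean of $\eta^{1/(1-\alpha)}$ and $(\eta K)^{-1/\alpha}$ with weights $1-\alpha$ and $\alpha$ equals $1/K$. Hence one of them is at least $1/K$, which proves the last claim.
\end{proof}

For small $\eta$, one intermittent link thus raises the steady-state term of \eqref{eq_tradeoff} to at least the order of its square root.

\section{Conclusions}
For smooth convex costs on a fixed connected network, the best worst-case rate of a link law is $K^{-2}$ if the network is complete and $K^{-1}$ otherwise. A tuned signum law attains the first rate, and the linear law attains the second. The lower bounds do not cover time-varying steps, averaged outputs, discontinuous or non-monotone laws, or a fixed strong convexity constant. These cases, and the sharp dependence on $n$ in Theorem~\ref{thm_complete}, are left for future work.

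\end{document}
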